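# Complete Causal Identification with Background Knowledge in Sparse Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

With latent confounders, finding every causal relation implied by a partial ancestral graph (PAG) and background knowledge (BK) is NP-hard. The known proof needs arbitrarily large cliques, and the sparse case was left open. We determine its complexity in terms of clique number and treewidth, for BK on edge marks and in the absence of selection bias.

We give a polynomial-time orientation rule that is always sound, and is complete for arbitrary BK on PAGs with no clique of four vertices. This threshold is exact unless P = NP, since the problem is NP-hard at clique number four, even with bounded degree. For a PAG with $d$ vertices, clique number $\omega$ and treewidth $k$, complete identification takes time $2^{(s+1)(\omega-2)}d^{O(1)}$, where $s$ counts the vertices at which BK puts an arrowhead inside a four-clique. It also takes time $2^{O(k^2)}d^{O(1)}$. Under the Exponential Time Hypothesis (ETH), these exponents cannot be replaced by $o(s\omega)$ and $o(k^2)$.

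## 1. Introduction

Many uses of causal reasoning begin with a causal graph, but observational data determine only a Markov equivalence class of graphs. Experts and experiments supply further structural information, called *background knowledge (BK)*. The problem of *causal identification* is to find all causal relations that follow from the data and the BK together.

Without latent variables, four rules solve this problem (Meek, 1995). With latent confounders, the class consists of maximal ancestral graphs (MAGs) and is summarized by a PAG (Richardson & Spirtes, 2002; Zhang, 2008). Complete rules are known for tiered BK (Andrews et al., 2020), for local BK (Wang et al., 2023), and under several graphical conditions (Venkateswaran & Perković, 2024). Wang et al. (2024) introduced two rules for general BK, $\mathcal R_{12}$ and $\mathcal R_{13}$, which propagate information along uncovered paths. Venkateswaran and Perković found $\mathcal R_{13}$ independently.

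Wang and Zhou (2026) then proved that complete identification is NP-hard. Their instances necessarily contain large cliques. They also gave an algorithm that is polynomial on sparse PAGs if BK involves a fixed number of vertices. They asked for the parameterized complexity on sparse or bounded-treewidth PAGs when this number is unbounded. The question matters because sparsity is the usual assumption under which the PAG itself can be learned efficiently (Claassen et al., 2013).

In this paper, we answer that question for PAGs without selection bias. The starting point is $\mathcal R_{13}$: along an uncovered path, the first edge determines all the others. We show that a shortest path violating the BK splits into uncovered pieces, and that the splitting points give rise to a clique. Small cliques therefore leave few independent choices.

In summary, we make three contributions.

1. We give a polynomial-time rule that is **sound and complete for arbitrary BK** on PAGs with clique number $\omega\le3$. We prove NP-hardness for $\omega=4$, even with maximum degree at most 17.
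2. We give an algorithm whose exponential factor is $2^{(s+1)(\omega-2)}$. The previous factor was $d^{\,s'(\omega-1)}$, where $s'\ge s$ counts all vertices with BK.
3. We give an algorithm whose exponential factor is $2^{O(k^2)}$ for treewidth $k$, with no restriction on the amount of BK. Under ETH, the quadratic exponent is necessary.

The proofs are in the appendix.

## 2. Preliminary

We assume no selection bias, so a *mixed graph* has only edges $\to$ and $\leftrightarrow$. It is *ancestral* if it has no directed or almost directed cycle. It is a MAG if, in addition, any two nonadjacent vertices can be m-separated. We write $A\sim B$ for adjacent vertices and $A\nsim B$ for distinct nonadjacent vertices. The symbol $\ast$ stands for any mark. A *collider path* is a path whose non-endpoints are all colliders.

Fix a PAG $\mathcal P$ on $d$ vertices, and let $[\mathcal P]$ be its equivalence class. A mark of $\mathcal P$ is a circle exactly when it varies over $[\mathcal P]$. Cliques, degrees and treewidth refer to the skeleton.

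Write $[V,W]$ for the mark at $V$ on the edge between $V$ and $W$. Let

$$\mathrm{PossPa}(A)=\{Q\sim A:\ [Q,A]\text{ is not an arrowhead in }\mathcal P\}.$$

An *orientation* is a mixed graph with the skeleton and the non-circle marks of $\mathcal P$. An arrowhead is *free* if it is a circle in $\mathcal P$.

BK replaces some circles of $\mathcal P$ by tails or arrowheads, giving a partial mixed graph $H$. We call $H$ *consistent* if some MAG in $[\mathcal P]$ has all its non-circle marks. *Complete identification* asks, for consistent $H$, for all marks shared by these MAGs. A *directed cycle of $H$* is a cycle on which every vertex has a tail towards its successor.

The two problems reduce to each other. Complete identification needs two consistency tests per circle. Conversely, consistency can be decided by adding the BK marks one at a time and running complete identification before each addition.

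## 3. Proposed Rules

Markov equivalence depends on paths of unbounded length. We first show that, once $\mathcal P$ is known, it reduces to constraints on two or three marks.

**Definition 1 (Conflict).** Two circles $[B,A]$ and $[B',A']$ of $\mathcal P$ form a *conflict* if $A\nsim A'$ and $\mathcal P$ has a collider path from $B$ to $B'$ inside $\mathrm{PossPa}(A)\cap\mathrm{PossPa}(A')$. The path may be a single vertex or a single edge. An orientation is *conflict-free* if no conflict has arrowheads at both of its circles.

**Definition 2 (Illegal path).** A collider path $\langle A,Q_1,\dots,Q_m,C\rangle$ of an orientation, with $m\ge1$, is *illegal* if $A\nsim C$ and every $Q_i$ is in $\mathrm{PossPa}(A)$.

A triangle is *bad* if it is a directed or almost directed cycle.

**Theorem 1.** For an orientation $\mathcal M$, the following are equivalent.

- (a) $\mathcal M\in[\mathcal P]$.
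- (b) $\mathcal M$ has no bad triangle and is conflict-free.
- (c) $\mathcal M$ has no bad triangle and no illegal path.

Conflicts are clauses with two literals, whereas triangles give clauses with three. We now replace the latter by two-literal clauses along uncovered paths.

Say that $(U,V)$ *leads to* $W$ if there is a walk $\langle U,V,\dots,W\rangle$, possibly with $V=W$, whose consecutive triples are unshielded and are not colliders in $\mathcal P$. In a MAG of $[\mathcal P]$ with $U\to V$, such a walk is directed.

Take one Boolean variable per mark. Let $\Phi(H)$ be the 2-CNF formula with the following clauses.

- **(C1)** The non-circle marks of $H$ hold, and no edge has two tails.
- **(C2)** No conflict has two arrowheads.
- **(C3)** Let $[Z,Y]$ be an arrowhead of $H$. If $(Z,V)$ leads to $Y$, then $[Z,V]$ is an arrowhead. If $(Z,V)$ leads to $U$ and $(U,U')$ leads to $Y$, then $[Z,V]$ or $[U,U']$ is an arrowhead.

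The formula can be built by graph search and solved in polynomial time (Aspvall et al., 1979). It yields the following rule.

> $\mathcal R^\star$: Let $H'$ be obtained by putting a mark at one circle of $H$. If $H'$ has a directed cycle or $\Phi(H')$ is unsatisfiable, put the opposite mark at that circle.

**Remark.** Clause (C3) is the idea of $\mathcal R_{13}$, kept as a disjunction until one of its two marks is decided. Unbridged paths then arise as chains of implications. In the example of Wang et al. (2024) for $\mathcal R_{12}$, BK puts arrowheads at $[A,C_1]$ and $[A,C_2]$, and $(A,B)$ leads to both ends of the edge $D\circ\!\!-\!\!\circ E$. A tail at $[A,B]$ forces arrowheads at $[D,C_1]$ and $[E,C_2]$ by (C3). Then (C2) forces two tails between $D$ and $E$, against (C1).

A solution of $\Phi(H)$ need not be ancestral. The next result says when it can be turned into a MAG.

**Proposition 1.** Let $\mathbf S$ contain every vertex at which $H$ has a free arrowhead on an edge of a four-clique. Suppose that $H$ has no directed cycle, and that $\Phi(H)$ has a solution in which every circle of $H$ at a vertex of $\mathbf S$ is a tail. Then $H$ is consistent.

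**Theorem 2.** $\mathcal R^\star$ runs in polynomial time and is sound for every PAG. If $\mathcal P$ has no four-clique, then applying it once to each circle is complete for every consistent $H$.

## 4. Application on Sparse Graphs

### 4.1 Revisiting Latest Results

Wang and Zhou (2026, Corollary 2) enumerate the possible local structures at the $s'$ vertices with BK. This costs a factor $d^{\,s'(\omega-1)}$ for clique number $\omega$, and $2^{(\delta-1)s'}d^{\,s'}$ for degeneracy $\delta$. Even for planar or bounded-treewidth PAGs, the degree of the polynomial in these bounds grows with $s'$. We remove this dependence in two ways.

### 4.2 Utilizing the Proposed Rules

Let $\mathbf S$ be the set of vertices at which BK puts an arrowhead on an edge of a four-clique, and let $s=|\mathbf S|$. Tails in the BK are not counted, nor are arrowheads on other edges. Algorithm 1 assumes that the remaining circles at $\mathbf S$ are tails, and branches only when this fails. The set $\mathbf S$ stays fixed during the recursion.

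**Algorithm 1: Consistent($H$)**

1. If $H$ has a directed cycle or $\Phi(H)$ is unsatisfiable, return No.
2. Let $\Gamma$ contain the literal "tail" for each circle of $H$ at a vertex of $\mathbf S$. If $\Phi(H)\wedge\Gamma$ is satisfiable, return Yes.
3. Find $\Gamma'\subseteq\Gamma$ with $|\Gamma'|\le2$ such that $\Phi(H)\wedge\Gamma'$ is unsatisfiable.
4. For each circle in $\Gamma'$, recurse on $H$ with an arrowhead at that circle. Return Yes if some call does, and No otherwise.

**Theorem 3.** For clique number $\omega\ge2$, Algorithm 1 decides consistency in time $2^{s(\omega-2)}d^{O(1)}$. Complete identification takes time $2^{(s+1)(\omega-2)}d^{O(1)}$.

Theorem 1(c) gives a second algorithm, which places no limit on the BK.

**Theorem 4.** If $\mathcal P$ has treewidth $k$ and degeneracy $\delta\ge1$, then consistency and complete identification take time $2^{O(k\delta)}d^{O(1)}$. In particular, they take time $2^{O(k^2)}d^{O(1)}$.

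For planar PAGs, Theorems 3 and 4 give the bounds $4^{s}d^{O(1)}$ and $2^{O(\sqrt d)}$.

### 4.3 Lower Bounds

**Theorem 5.**

1. Consistency is NP-complete on PAGs with clique number at most 4 and maximum degree at most 17.
2. Under ETH, consistency cannot be decided in time $2^{o(s)}d^{O(1)}$, even for clique number at most 4.
3. Under ETH, consistency cannot be decided in time $2^{o(k^2)}d^{O(1)}$, where $k$ is the treewidth.

The lower bounds also hold for complete identification.

**Corollary 1.** Assume P $\ne$ NP. Polynomial-time rules that are sound and complete for arbitrary BK exist on the PAGs of clique number at most $\omega$ if and only if $\omega\le3$.

## 5. Conclusion

Sparsity alone does not make causal identification with BK tractable. Without selection bias, the difficulty comes from BK arrowheads inside four-cliques. When there are no four-cliques, one rule based on uncovered paths is complete. Otherwise, the problem is fixed-parameter tractable in $s+\omega$ and in the treewidth.

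We have not determined the exact degree at which hardness begins, or whether planar PAGs with unbounded $s$ admit a polynomial-time algorithm. Extending the algorithms to selection bias also remains open.

## References

- Ali, R. A., Richardson, T. S., and Spirtes, P. Markov equivalence for ancestral graphs. *Annals of Statistics*, 2009.
- Andrews, B., Spirtes, P., and Cooper, G. F. On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. *AISTATS*, 2020.
- Aspvall, B., Plass, M. F., and Tarjan, R. E. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 1979.
- Claassen, T. and Bucur, I. G. Greedy equivalence search in the presence of latent confounders. *UAI*, 2022.
- Claassen, T., Mooij, J. M., and Heskes, T. Learning sparse causal models is not NP-hard. *UAI*, 2013.
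- Cygan, M. et al. *Parameterized Algorithms*. Springer, 2015.
- Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.
- Meek, C. Causal inference and causal explanation with background knowledge. *UAI*, 1995.
- Richardson, T. and Spirtes, P. Ancestral graph Markov models. *Annals of Statistics*, 2002.
- Spirtes, P. and Richardson, T. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. 1996.
- Tovey, C. A. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 1984.
- Venkateswaran, A. and Perković, E. Towards complete causal explanation with expert knowledge. arXiv:2407.07338, 2024.
- Wang, T.-Z., Qin, T., and Zhou, Z.-H. Sound and complete causal identification with latent variables given local background knowledge. *Artificial Intelligence*, 2023.
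- Wang, T.-Z., Tao, L., and Zhou, Z.-H. New rules for causal identification with background knowledge. arXiv:2407.15259, 2024.
- Wang, T.-Z. and Zhou, Z.-H. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.
- Zhang, J. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 2008.
- Zhang, J. and Spirtes, P. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.

## A. Detailed Preliminary

We use the following known facts.

**(F1)** (Richardson & Spirtes, 2002.) An ancestral graph is maximal if and only if no two nonadjacent vertices are joined by an *inducing path*, that is, a collider path whose vertices are all ancestors of its endpoints. If a set $\mathbf A\ni X,Y$ is closed under ancestors, then $\mathbf A\setminus\{X,Y\}$ m-separates $X$ and $Y$ if and only if no collider path inside $\mathbf A$ joins them.

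**(F2)** (Spirtes & Richardson, 1996; Ali et al., 2009.) Two MAGs with the same skeleton are equivalent if and only if they have the same unshielded colliders and agree on the collider status of the discriminated vertex of every common discriminating path. In both kinds of configuration, the vertex is a noncollider exactly when it belongs to any given set that m-separates the endpoints. This has two consequences.

- Two MAGs with the same skeleton are equivalent if every nonadjacent pair has a separating set common to both.
- An unshielded triple that is not a collider in $\mathcal P$ is a noncollider throughout $[\mathcal P]$.

**(F3)** (Zhang, 2008.) The edges of $\mathcal P$ are $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$, and the following hold.

- *Balance.* If $A\ast\!\!\to B\circ\!\!-\!\!\ast C$, then $A\ast\!\!\to C$. If moreover $A\to B$, then the edge between $A$ and $C$ is not bidirected.
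- *Chordality.* The edges $\circ\!\!-\!\!\circ$ form a chordal graph.
- *Completion.* Turning each $\circ\!\!\to$ into $\to$, and orienting the edges $\circ\!\!-\!\!\circ$ acyclically without unshielded colliders, gives a member of $[\mathcal P]$.

Balance implies

$$U\leftrightarrow V\circ\!\!-\!\!\circ A\ \text{ in }\mathcal P\quad\Longrightarrow\quad U\leftrightarrow A\ \text{ in }\mathcal P.\tag{1}$$

Indeed, $U\ast\!\!\to A$. The edge $U\circ\!\!\to A$ would give $V\ast\!\!\to A$, and the edge $U\to A$ would exclude $U\leftrightarrow V$.

## B. Proof

### B.1 Three Lemmas

**Lemma 1.**

(i) Let $[B,A]$ and $[B',A']$ be circles of $\mathcal P$ with $A\nsim A'$. They form a conflict if $B=B'$, or if $B\sim B'$, $B\sim A'$ and $B'\sim A$.

(ii) In a conflict-free orientation, if $[V,W]$ is a free arrowhead and $C\ne W$ has an edge into $V$, then $C\sim W$.

*Proof.* (i) An arrowhead $[B,A']$ in $\mathcal P$ would give $A'\sim A$ by balance. So $B\in\mathrm{PossPa}(A')$, and likewise $B'\in\mathrm{PossPa}(A)$.

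(ii) Use balance if $[V,C]$ is an arrowhead of $\mathcal P$, and (i) otherwise. ∎

Venkateswaran and Perković (2024) also reduce cycles to triangles. We include the version we need.

**Lemma 2.** An orientation without bad triangles is ancestral.

*Proof.* Take a shortest cycle $V_0\to\dots\to V_m\ast\!\!\to V_0$, so that $m\ge3$. A chord between $V_i$ and $V_j$, with $i<j$, gives a shorter such cycle whether $[V_i,V_j]$ is a tail or an arrowhead. Thus the cycle is chordless.

The triples centered at $V_0,\dots,V_{m-1}$ are therefore unshielded and are not colliders in $\mathcal P$. Some MAG in $[\mathcal P]$ has an arrowhead at $[V_0,V_m]$. By (F2), it also contains $V_0\to\dots\to V_m$, which is impossible. ∎

The next lemma changes many marks at once. For a single change, see Zhang and Spirtes (2005).

**Lemma 3.** Let $\mathcal N$ be a MAG, and let $\mathcal M$ be an ancestral graph obtained from it by making some directed edges bidirected. Let $\mathbf L(W)$ consist of $W$ and the vertices reachable from $W$ by a bidirected path of $\mathcal M$ whose vertices, apart from $W$, are parents of $W$ in $\mathcal N$.

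Suppose that, for every $W$, each vertex with an edge of $\mathcal M$ into $\mathbf L(W)$ is equal or adjacent to $W$. Then $\mathcal M$ is a MAG equivalent to $\mathcal N$.

*Proof.* The hypothesis implies:

$$Q\in\mathbf L(W),\quad Q\leftrightarrow Q'\text{ in }\mathcal M,\quad Q'\in\mathrm{Anc}(W,\mathcal N)\quad\Longrightarrow\quad Q'\in\mathbf L(W).\tag{2}$$

This is because an ancestor adjacent to $W$ is a parent of $W$.

Fix $X\nsim Y$ and let $\mathbf A=\mathrm{Anc}(\{X,Y\},\mathcal N)$. This set is closed under ancestors in both graphs. By (F1), no collider path of $\mathcal N[\mathbf A]$ joins $X$ and $Y$. By (F1) and (F2), it suffices to prove the same for $\mathcal M[\mathbf A]$.

By symmetry, assume that $Y$ is not an ancestor of $X$ in $\mathcal N$. Then $Y$ has no child in $\mathcal N[\mathbf A]$. Let $\mathbf D$ be the bidirected component of $Y$ in $\mathcal N[\mathbf A]$.

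*Claim 1. If $W\in\mathbf D$, $C\in\mathbf A$ and $W\in\mathbf L(C)$, then $C\in\mathbf D$.*

Suppose $C\notin\mathbf D$, and follow a bidirected path of $\mathcal N[\mathbf D]$ from $W$ to $Y$. If the current vertex $U$ is in $\mathbf L(C)$, then $U\to C$ in $\mathcal N$, and the next vertex $U'$ is adjacent to $C$. In $\mathcal N$, ancestrality excludes $C\to U'$, and $C\notin\mathbf D$ excludes $C\leftrightarrow U'$. Hence $U'\to C$ and $U'\in\mathbf L(C)$. Eventually we get $Y\to C$, a contradiction.

*Claim 2. If $W\in\mathbf D$, $Q\in\mathbf L(W)$, and $C\in\mathbf A$ has an edge of $\mathcal M$ into $Q$, then $C\in\mathbf D$ or $C\to W$ in $\mathcal N$.*

The vertex $C$ is equal or adjacent to $W$, so the only case to examine is $W\to C$ in $\mathcal N$. Then all of $\mathbf L(W)$ consists of ancestors of $C$ in $\mathcal N$. Thus $Q\to C$ in $\mathcal N$ and $Q\leftrightarrow C$ in $\mathcal M$. Applying (2) along the path from $Q$ to $W$ gives $W\in\mathbf L(C)$, and Claim 1 applies.

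Now suppose that a collider path of $\mathcal M[\mathbf A]$ joins $Y$ to $X$. Since $Y$ has no child, all its edges except possibly the last are bidirected. By Claim 2 and (2), each vertex before $X$ lies in $\mathbf L(W)$ for some $W\in\mathbf D$. By Claim 2 again, $X$ is in $\mathbf D$ or is an $\mathcal N$-parent of a vertex of $\mathbf D$. This gives a collider path between $X$ and $Y$ in $\mathcal N[\mathbf A]$, a contradiction. ∎

### B.2 Proof of Theorem 1

By Lemma 2, $\mathcal M$ is ancestral under each of the three conditions.

**(a) ⇒ (b).** Suppose a conflict $[B,A]$, $[B',A']$ has two arrowheads in $\mathcal M$, and let $p$ be its path. By (F2), each vertex $Q$ of $p$ is a noncollider on $\langle A,Q,A'\rangle$, and hence a parent of $A$ or $A'$. So $B\ne B'$, $B\to A'$ and $B'\to A$.

If $p$ is a single edge, ancestrality forces $B\leftrightarrow B'$. Then $\langle A,B,B',A'\rangle$ is an inducing path.

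Otherwise, let $Q$ follow $B$ on $p$. Either $A\ast\!\!\to B\leftrightarrow Q$, or $B\to Q$, in which case ancestrality gives $A\ast\!\!\to Q$. The same holds at the other end, and again we obtain an inducing path between $A$ and $A'$. Both cases contradict (F1).

**(b) ⇒ (c).** Take a shortest illegal path $p=\langle A,Q_1,\dots,Q_m,C\rangle$, and put $Q_{m+1}=C$. The arrowhead $[Q_1,A]$ is free, so $m\ge2$ by Lemma 1(ii). Since $p$ is shortest, $\mathcal M$ satisfies:

- $Q_i\to A$ for $2\le i\le m$;
- no edge $Q_i\leftrightarrow Q_l$ exists with $i+2\le l\le m$;
- no edge $C\ast\!\!\to Q_i$ exists with $i<m$.

Suppose first that some $Q_i$ with $2\le i\le m$ is not a collider on $p$ in $\mathcal P$. Lemma 1(ii) gives $Q_{i-1}\sim Q_{i+1}$, and there are two cases.

*Case 1: $i<m$ and $Q_{i+1}\to Q_{i-1}$ in $\mathcal M$.* We have $Q_i\in\mathrm{PossPa}(Q_{i-1})$. Otherwise $Q_{i-1}\ast\!\!\to Q_i\circ\!\!-\!\!\ast Q_{i+1}$ in $\mathcal P$, and balance would put an arrowhead at $[Q_{i+1},Q_{i-1}]$.

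Suppose $Q_{i+1},\dots,Q_l$ are parents of $Q_{i-1}$, where $l\le m$. The path $\langle Q_{i-1},Q_i,\dots,Q_{l+1}\rangle$ is shorter than $p$, so it is not illegal. Hence $Q_{l+1}\sim Q_{i-1}$. Ancestrality excludes $Q_{i-1}\to Q_{l+1}$, so $Q_{l+1}\ast\!\!\to Q_{i-1}$. For $l<m$ this edge is directed, and we continue. For $l=m$ we get $C\ast\!\!\to Q_{i-1}$, a contradiction.

*Case 2: $Q_{i-1}\to Q_{i+1}$ in $\mathcal M$.* The same argument, run towards $Q_1$, shows that $Q_i\in\mathrm{PossPa}(Q_{i+1})$ and that $Q_1,\dots,Q_{i-1}$ are parents of $Q_{i+1}$. If $i<m$, then $Q_1\to Q_{i+1}\to A\ast\!\!\to Q_1$, which is impossible.

So the only possible index is $i=m$. Then $Q_2,\dots,Q_{m-1}$ are colliders in $\mathcal P$, and all of $Q_1,\dots,Q_m$ lie in $\mathrm{PossPa}(A)\cap\mathrm{PossPa}(C)$. The arrowheads $[Q_1,A]$ and $[Q_m,C]$ therefore form a conflict, contrary to (b).

It remains to exclude the possibility that $\mathcal P$ contains

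$$Q_1\ast\!\!\to Q_2\leftrightarrow\dots\leftrightarrow Q_m\leftarrow\!\!\ast\, C.$$

Let $\mathcal N$ be any completion from (F3). We show that all of $Q_1,\dots,Q_m$ are ancestors of $A$ in $\mathcal N$.

For $i\ge2$, there is no edge $Q_i\circ\!\!-\!\!\circ A$. If $i<m$, such an edge would give $Q_{i+1}\leftrightarrow A$ by (1). If $i=m$, it would give $C\sim A$ by balance. So $Q_i\to A$ in $\mathcal N$. For $i=1$, either $Q_1\circ\!\!\to A$ or $Q_1\circ\!\!-\!\!\circ A$. In the latter case, (1) excludes $Q_1\leftrightarrow Q_2$ in $\mathcal P$, so $Q_1\to Q_2$ in $\mathcal N$.

Some $\mathcal M'\in[\mathcal P]$ has an arrowhead at $[Q_1,A]$. In $\mathcal M'$, either $Q_1\leftrightarrow Q_2$, or $Q_1\to Q_2$ and hence $A\ast\!\!\to Q_2$. Thus $\mathcal M'$ has a collider path from $A$ to $C$ whose non-endpoints are among the $Q_i$. This path is m-connecting given $\mathrm{Anc}(\{A,C\},\mathcal N)\setminus\{A,C\}$. But that set m-separates $A$ and $C$ in the equivalent MAG $\mathcal N$, a contradiction.

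**(c) ⇒ (a).** Turn each $\circ\!\!\to$ of $\mathcal P$ into $\to$, and orient each $\circ\!\!-\!\!\circ$ along a topological order of $\mathcal M$. Call the result $\mathcal N$. Every arrowhead of $\mathcal N$ occurs in $\mathcal M$. An unshielded collider among the former edges $\circ\!\!-\!\!\circ$ would be an illegal path of $\mathcal M$. So $\mathcal N\in[\mathcal P]$ by (F3).

Parents of $W$ in $\mathcal N$ belong to $\mathrm{PossPa}(W)$. A failure of the hypothesis of Lemma 3 would therefore be an illegal path. Hence $\mathcal M\in[\mathcal P]$. ∎

### B.3 Proof of Proposition 1

Among the solutions in the statement, choose $\mathcal X$ with an inclusion-minimal set of tails. It is a conflict-free orientation, and all its arrowheads at vertices of $\mathbf S$ belong to $H$.

**Step 1. If $[Z,Y]$ is an arrowhead of $H$, then $\mathcal X$ has no directed path from $Z$ to $Y$.**

Take a shortest counterexample $Z=V_0\to\dots\to V_m=Y$ over all arrowheads of $H$. Consider a chord between $V_i$ and $V_j$, where $i\le j-2$. Its mark $[V_i,V_j]$ is an arrowhead of $\mathcal X$, since a tail would shorten the path. Unless $(i,j)=(0,m)$, this arrowhead is not in $H$, again by minimality. In particular, it is free.

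Call $V_j$ a *hub* if $j\ge2$ and $V_{j-2}\sim V_j$. If $1\le i\le j-2$ and $V_i\sim V_j$, then Lemma 1(ii), applied to $V_{i-1}\to V_i$, gives $V_{i-1}\sim V_j$. So a hub is adjacent to every earlier vertex.

The unshielded triples of the path are not colliders in $\mathcal P$. If there is no hub, then $(Z,V_1)$ leads to $Y$. If $V_j$ is the only hub, then $(Z,V_1)$ leads to $V_{j-1}$ and $(V_{j-1},V_j)$ leads to $Y$. Both cases violate (C3).

Thus there are hubs $V_j$ and $V_l$ with $j<l$. The arrowhead $[Z,V_j]$ is not in $H$, so $Z\notin\mathbf S$.

If $[Z,Y]$ were an arrowhead of $\mathcal P$, balance would make $[V_j,Y]$ one too, giving a shorter counterexample. So $[Z,Y]$ is free. If $l=m$, then $\{Z,V_1,V_j,Y\}$ is a clique. If $l<m$, then $\{Z,V_j,V_l,Y\}$ is a clique by Lemma 1(ii). In both cases $Z\in\mathbf S$, a contradiction.

**Step 2. $\mathcal X$ has no directed cycle.**

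Take a shortest one, $V_0\to\dots\to V_m\to V_0$, with vertex set $\mathbf C$. Its chords are bidirected. By Step 1, no arrowhead between vertices of $\mathbf C$ belongs to $H$. Hence all edges within $\mathbf C$ are $\circ\!\!-\!\!\circ$ in $\mathcal P$, and $\mathbf C\cap\mathbf S=\emptyset$.

We first show that $\mathbf C$ is a clique. Assume $m\ge3$. By chordality, we can label the cycle so that $V_{m-1}\sim V_0$. Applying Lemma 1(ii) backwards, as in Step 1, shows that $V_0$ is adjacent to all other vertices of $\mathbf C$.

The vertices $V_2,\dots,V_m$ all have edges into $V_0$, so they are pairwise adjacent. If $V_1\nsim V_j$ for some $j\ge3$, then the arrowheads $[V_2,V_1]$ and $[V_0,V_j]$ conflict by Lemma 1(i). So $\mathbf C$ is a clique.

We need the following observation.

> $(\ast)$ Let $[B,A]$ be a free arrowhead of $\mathcal X$. Suppose $B$ is adjacent to all of $\mathbf C\setminus\{B\}$ and $A$ has a neighbor in $\mathbf C$. Then $A$ is adjacent to all of $\mathbf C\setminus\{A\}$.

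Otherwise $A\notin\mathbf C$, and the cycle has an edge $W'\to Q'$ with $W'\nsim A$ and $Q'\sim A$. The arrowheads $[Q',W']$ and $[B,A]$ then conflict by Lemma 1(i).

Since $H$ has no directed cycle, some edge $Q\to W$ of the cycle has a circle at $Q$ in $H$. By the minimality of $\mathcal X$, changing this tail to an arrowhead violates a clause, which can only be of type (C2). So $[Q,W]$ conflicts with a free arrowhead $[B,A]$ of $\mathcal X$. In particular, $A\nsim W$, $A\sim Q$ and $B\sim W$.

We claim that $B$ is adjacent to all of $\mathbf C\setminus\{B\}$. This is clear if $B\in\mathbf C$. Otherwise, note that $B\to W$ in $\mathcal X$ by Lemma 1(ii). If the arrowhead $[W,B]$ belongs to $\mathcal P$, the claim follows from balance. If it is free, the claim follows from $(\ast)$ applied to $[W,B]$.

Now $(\ast)$ applied to $[B,A]$ gives $A\sim W$, a contradiction.

**Step 3. Construction of the MAG.**

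For each adjacent pair $V,W$ such that $V$ is an ancestor of $W$ in $\mathcal X$, orient the edge as $V\to W$. By Step 2, the result $\mathcal M$ is an ancestral mixed graph. By Step 1, it retains all non-circle marks of $H$. Its arrowheads are among those of $\mathcal X$, so it is conflict-free. Theorem 1 gives $\mathcal M\in[\mathcal P]$. ∎

### B.4 Proofs of Theorems 2 and 3

Every MAG consistent with $H$ satisfies $\Phi(H)$. Clause (C2) follows from Theorem 1, and clause (C3) from (F2) and ancestrality. So $\mathcal R^\star$ is sound.

If there is no four-clique, apply Proposition 1 to $H'$ with $\mathbf S=\emptyset$. Every mark that $\mathcal R^\star$ does not exclude then occurs in a consistent MAG. This proves Theorem 2.

For Algorithm 1, Line 1 is correct by soundness and Line 2 by Proposition 1.

Consider Line 3. A satisfiable 2-CNF formula is compatible with a set of literals whenever it is compatible with each subset of size at most two. This follows by induction: for three of the literals, take solutions that satisfy all but that literal, and form their coordinatewise majority. Hence $\Gamma'$ exists and can be found in polynomial time. Any consistent MAG has an arrowhead at a circle of $\Gamma'$, so Line 4 is correct.

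In a call that passes Line 1, clause (C2) implies that the free arrowheads of $H$ at each vertex come from pairwise adjacent vertices. There are thus at most $\omega-1$ of them per vertex. Each vertex of $\mathbf S$ starts with at least one, and each recursive call adds one. The recursion therefore has depth at most $s(\omega-2)+1$ and branching factor at most two.

Finally, adding one mark to test a circle increases $s$ by at most one. ∎

### B.5 Proof of Theorem 4

For each $Q\in\mathrm{PossPa}(A)$, introduce a bit $r(Q,A)$, subject to three conditions.

- **(r1)** If $[Q,A]$ is an arrowhead, then $r(Q,A)=1$.
- **(r2)** If $r(Q,A)=1$, $Q\leftrightarrow Q'$ and $Q'\in\mathrm{PossPa}(A)$, then $r(Q',A)=1$.
- **(r3)** If $r(Q,A)=1$, then no $C\nsim A$ has an edge into $Q$.

For a given orientation, consider the least assignment satisfying (r1) and (r2). It has $r(Q,A)=1$ exactly when there is a collider path from $A$ into $Q$ with all vertices except $A$ in $\mathrm{PossPa}(A)$. So valid bits exist if and only if there is no illegal path.

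By Theorem 1(c), $H$ is consistent if and only if marks and bits can be chosen to satisfy (C1) and (r1)–(r3), with no bad triangle. Every condition other than (r3) concerns an edge or a triangle.

Compute a nice tree decomposition of width $O(k)$ in time $2^{O(k)}d^{O(1)}$ (Cygan et al., 2015, Chapter 7). At each node, consider the assignments on the subgraph induced by the vertices seen so far that satisfy all conditions within this subgraph. Record the following state of each assignment:

- the marks and bits on the edges within the bag;
- for each $Q$ in the bag, whether $r(Q,A)=1$ for some forgotten vertex $A$;
- for each $Q$ in the bag, whether some forgotten vertex has an edge into $Q$.

At a forget node, we update the two flags.

An introduced vertex has no forgotten neighbor. A new condition therefore either lies within the bag, or is an instance of (r3) with one end introduced and the other forgotten. The flags decide the latter.

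At a join node, the two assignments must agree on the bag. The only new conditions are instances of (r3) whose ends were forgotten in different children. Their middle vertex lies in the bag, so the flags decide these too.

A bag spans $O(k\delta)$ edges, so there are $2^{O(k\delta)}$ states. Since $\delta\le k$, both bounds follow. ∎

### B.6 Proof of Theorem 5

Membership in NP follows from Theorem 1. For the lower bounds, we use one construction with two layouts. As in Wang and Zhou (2026), BK arrowheads forbid directed paths and unshielded noncolliders force tails. Here each variable and each clause has its own BK arrowhead, which allows the cliques to stay small.

**Layouts.** Let $\varphi$ be a CNF formula with clauses $(\ell_1\vee\ell_2\vee\ell_3)$, each on three distinct variables. A *layout* places the variables in distinct cells of a table with no empty row or column, subject to one condition.

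> **(L)** In each clause, the column of the third variable is unoccupied in the rows of the first two variables.

**Construction.** Create the following vertices:

- $R_i^0,R_i^1$ for each row $i$, and $Y_j$ for each column $j$;
- $Z_x,O_x^0,O_x^1$ for each variable $x$;
- $Z,V_1,V_2,V_3,U_1,U_2,U_3,T$ for each clause, whose index we omit.

Suppose the variable of $\ell_h$ is in cell $(i,j)$ and that the value $b$ makes $\ell_h$ false. Write $R(h)=R_i^b$ and $Y(h)=Y_j$.

The graph $\mathcal N$ has the following edges.

1. For $x$ in cell $(i,j)$ and $b\in\{0,1\}$, add $Z_x\to Y_j$ and $Z_x\to O_x^b\to R_i^b$. For each column $j'$ occupied in row $i$, add $O_x^b\to Y_{j'}$ and $R_i^b\to Y_{j'}$.
2. For each clause, add edges from $Z$ to $V_1,V_2,V_3,T$.
3. For each clause and $h\in\{1,2,3\}$, add $V_h\to U_h\leftarrow R(h)$. Add edges from $V_h,U_h$ to $Y(h)$, and from $V_h,U_h,R(h)$ to $T$.
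4. For each clause and $h\in\{1,2\}$, add edges from $V_h,U_h,R(h)$ to $V_3$, and add $T\leftrightarrow Y(h)$.
5. Add $Y_j\leftrightarrow Y_{j'}$ whenever distinct columns $j,j'$ are occupied in a common row.

The directed edges follow this order of vertex types:

$$Z\text{ and }Z_x,\quad O,\quad R,\quad V_1\text{ and }V_2,\quad U_1\text{ and }U_2,\quad V_3,\quad U_3,\quad T\text{ and }Y.$$

Bidirected edges join only the childless vertices of types $T$ and $Y$, which we call *sinks*. So $\mathcal N$ is ancestral. An inducing path has no sink as a non-endpoint, so it could only have the form $A\to Q\leftarrow C$, which would create a directed cycle. Hence $\mathcal N$ is a MAG.

Let $\mathcal P$ be its PAG, which is computable in polynomial time (Zhang, 2008; Claassen & Bucur, 2022). The BK prescribes:

- all arrowheads of $\mathcal N$;
- an arrowhead at $[Z_x,Y_j]$ for each variable $x$ in column $j$;
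- an arrowhead at $[Z,T]$ for each clause.

If a prescribed arrowhead is a tail of $\mathcal P$, no MAG has these marks, and we output a fixed inconsistent instance.

**A consistent MAG gives a satisfying assignment.** Let $\mathcal M$ be such a MAG. It has the unshielded noncolliders of $\mathcal N$. The triples $\langle Z_x,O_x^b,R_i^b\rangle$, $\langle O_x^b,R(h),U_h\rangle$ with $R(h)=R_i^b$, and $\langle Z,V_h,U_h\rangle$ give

$$O_x^b\to R_i^b,\qquad R(h)\to U_h,\qquad V_h\to U_h.$$

Since $O_x^0\nsim O_x^1$, we have $Z_x\to O_x^b$ for some $b$. Assign such a value $b$ to $x$.

Suppose all three literals of a clause are false. For each $h$, with $x$ the variable of $\ell_h$, there is a directed path from $Z_x$ to $U_h$. The BK then forces an arrowhead at $[U_h,Y(h)]$.

By (L), we have $V_3\nsim Y(1)$, $V_3\nsim Y(2)$ and $T\nsim Y(3)$. The noncolliders at the $U_h$ thus give $U_1\to V_3$, $U_2\to V_3$ and $U_3\to T$. Since $V_1\nsim V_2$, we also have $Z\to V_h$ for some $h\in\{1,2\}$. The path

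$$Z\to V_h\to U_h\to V_3\to U_3\to T$$

contradicts the arrowhead $[Z,T]$.

**A satisfying assignment gives a consistent MAG.** Obtain $\mathcal M$ from $\mathcal N$ by making the following edges bidirected.

- For $x$ with value $b$ in cell $(i,j)$: the edge $Z_x\to O_x^{1-b}$, and the edges from $Z_x,O_x^b,R_i^b$ to $Y_j$.
- For every false literal $\ell_h$: the edge $U_h\to Y(h)$.
- *Type I clauses*, in which $\ell_1$ or $\ell_2$ is true, say $\ell_1$ by symmetry: the edge $Z\to V_2$, and the edges from $Z,V_1,U_1$ to both $V_3$ and $T$.
- *Type II clauses*, in which only $\ell_3$ is true: the edge $Z\to V_2$, and the edges from $Z,V_1,U_1,V_3,U_3$ to $T$.

We check that $\mathcal M$ is ancestral. Let $x$ have value $b$ and cell $(i,j)$. By (L), a directed path of $\mathcal N$ from $R_i^b$ to $Y_j$ is either the edge itself or has the form $R_i^b\to U_h\to Y_j$, where $\ell_h$ is a false literal of $x$. None of these paths survives. So none of $Z_x,O_x^b,R_i^b$ is an ancestor of $Y_j$ in $\mathcal M$.

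By (L) again, the only directed path from $U_h$ to $Y(h)$ in $\mathcal N$ is the edge itself. The vertices $O_x^{1-b}$ and $V_2$ have no parents in $\mathcal M$. Within its own clause, the descendants of $Z$ are $\{Z,V_1,U_1\}$ for Type I and $\{Z,V_1,U_1,V_3,U_3\}$ for Type II. This covers every changed edge.

Next we check the hypothesis of Lemma 3. Only the heads of changed edges can have $\mathbf L(W)\ne\{W\}$.

- **$W=O_x^{1-b}$.** The only other member of $\mathbf L(W)$ is $Z_x$. Its incoming edges come from $W$ and $Y_j$.
- **$W=Y_j$.** The other members are $Z_x,O_x^0,O_x^1,R_i^b$ for each $x$ in a cell $(i,j)$ with value $b$, and the vertices $U_h$ of false literals with $Y(h)=Y_j$. Edges into the first group come from $Z_x$, from $O$-vertices of row $i$, and from columns occupied in row $i$. Edges into such a $U_h$ come from $V_h$, $R(h)$, $Y_j$, and possibly from $T$ when $h\le2$.
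- **$W=V_2$.** The only other member is $Z$. Its incoming edges come from $V_2$, $T$ and possibly $V_3$.
- **$W=V_3$, in Type I.** The other members are $Z,V_1,V_2,U_1$. Their incoming edges come from one another and from $V_3,T,R(1)$.
- **$W=T$.** The set $\mathbf L(T)$ lies within the clause. The only possible edge into the clause from a vertex nonadjacent to $T$ is $Y(3)\leftrightarrow U_3$. It is present only if $\ell_3$ is false. Then the clause has Type I, and $U_3\notin\mathbf L(T)$.

In each case, every vertex with an edge into $\mathbf L(W)$ is equal or adjacent to $W$. So $\mathcal M\in[\mathcal P]$, and it has all the prescribed marks.

**Parts 1 and 2.** Give each variable its own row and column. Then (L) holds and there are no edges $Y_j\leftrightarrow Y_{j'}$. A clique therefore contains at most two sinks.

The non-sinks other than the vertices $V_3$ induce a triangle-free graph, and the vertices $V_3$ are pairwise nonadjacent. Hence a clique contains at most three non-sinks. A triangle of non-sinks contains $V_3$ and one of $Z,U_1,U_2$ from the same clause. The only sink adjacent to both of these vertices is $T$. So the clique number is at most 4.

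Satisfiability remains NP-complete when each variable occurs in at most four clauses (Tovey, 1984). The degrees are then at most $5+3\cdot4=17$ for $Y$-vertices, $2+3\cdot4=14$ for $R$-vertices, and 12 for all others. This proves Part 1.

For $n$ variables and $m$ clauses, we have $s\le d=O(n+m)$. ETH and the sparsification lemma exclude time $2^{o(n+m)}$ for 3-SAT (Impagliazzo et al., 2001). This proves Part 2.

**Part 3.** Start from a formula with $n$ variables. Add a variable $u$ and a copy $x'$ of each original variable $x$. In each clause, replace the third variable by its copy. Enforce $x=x'$ with the clauses

$$(x\vee u\vee\neg x'),\quad(x\vee\neg u\vee\neg x'),\quad(\neg x\vee u\vee x'),\quad(\neg x\vee\neg u\vee x').$$

Place $u$ and the original variables in one square table of side $O(\sqrt n)$. Place the copies in a second such table that shares no row or column with the first. Then (L) holds.

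Deleting the $O(\sqrt n)$ row and column vertices leaves components with at most eight vertices. So $k=O(\sqrt n)$, and an algorithm with running time $2^{o(k^2)}d^{O(1)}$ would solve 3-SAT in time $2^{o(n)}$.

Finally, the reduction in Section 2 from consistency to complete identification keeps the same PAG and does not increase $s$. This transfers all three lower bounds. Together with Theorem 2, it also proves Corollary 1. ∎
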